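# A Counting Proof of Constant Regret for Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sturm and Tschiatschek [2025] gave a constant regret bound for their algorithm UniSREP-UCB+ in low-rank Markov decision processes (MDPs). Their proof combines elliptical potentials, matrix concentration and an analysis of representation selection. We give a short proof that uses none of these. Under the hypotheses of the theorem only finitely many states are reachable, so it suffices to count visits. The only concentration tool is Ville's inequality. Our bound implies the original one, needs a weaker assumption, and involves neither the approximation level nor an eigenvalue of the features.

## 1 INTRODUCTION

An agent has constant regret if, with high probability, its cumulative loss stays bounded however long it plays. For linear MDPs, Papini et al. [2021] obtained such a guarantee from a spanning condition on the features, called UniSOFT. Sturm and Tschiatschek [2025], henceforth ST, extended it to low-rank MDPs, where the features are unknown.

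The proof of their main result (ST, Theorem 4.3) has four stages. It establishes a worst-case regret bound, derives eigenvalue bounds for empirical covariance matrices, shows that good features are eventually selected, and controls the sub-optimality gaps at each time step. This raises the following question.

*How much of this machinery does the constant regret theorem need?*

We show that a visit count can replace most of it. Our contributions are as follows:

- We observe that the hypotheses leave at most $1/d^\star_{\min}$ reachable states per time step, where $d^\star_{\min}$ is the minimal optimal occupancy (Lemma 4.1).
- We prove the constant regret theorem, with a smaller bound, by using one counting estimate twice (Theorem 4.1).
- We cover both exploration rules found in ST: the independent coins analysed in their appendix and the shared coin of their pseudocode. For the first we keep their parameters exactly. For the second we choose a different bonus coefficient, and we show that a change is necessary (Proposition 5.1).

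## 2 RELATED WORK

**Linear MDPs and Bandits** Papini et al. [2021] derive constant regret from the growth of the smallest eigenvalue of the design matrix. Tirinzoni et al. [2022] learn features with this property in contextual bandits. ST follow the same spectral route, and theirs is the only earlier proof of the theorem that we know of.

**Low-Rank MDPs** Our likelihood argument is the standard one [Zhang, 2006, Agarwal et al., 2020]. Lemma B.1 is a form of the one-step-back inequality of Uehara et al. [2022], which Cheng et al. [2023] turned into a stopping rule. We apply it directly to the empirical covariance matrix, so scalar concentration suffices. The two-step exploration scheme is due to Zhao et al. [2023]. Huang and Cheng [2026] also avoid elliptical potentials, in a PAC analysis of a different algorithm. Their bonus bounds the next-step model error through its fitted expectations on past data, much as in Lemma B.1.

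**Tabular MDPs** Summing inverse square roots of visit counts is classical [Jaksch et al., 2010]. So is the time-uniform comparison of counts with their conditional expectations [Dann et al., 2017]. For finite state spaces, ST note in Corollary E.1 that good features force the optimal policy to visit every reachable state, but their regret analysis does not use this. Our proof starts from it.

## 3 PRELIMINARIES

**Notation** The symbol $\lesssim$ hides absolute constants. The notation $\tilde O$ also hides polylogarithmic factors in the problem parameters, including the class sizes and $1/\delta$. Total variation distance is half the $L^1$ distance.

The MDP has state space $\mathcal S$, a set $\mathcal A$ of $K$ actions, horizon $H$ and unknown transitions $P^\star=(P^\star_h)_{h\in[H]}$. The initial distribution $d_1$ and the rewards $r_h\ge0$ are known, and $\sum_h\sup r_h\le1$. We write $x=(s,a)$ and $P_hg(x)=\mathbb E_{s'\sim P_h(\cdot|x)}[g(s')]$.

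For a model $P$, rewards $u$ and a policy $\pi$, let $V^\pi_{P,u}=\mathbb E_{P,\pi}[\sum_hu_h(s_h,a_h)]$. Let $\pi^\star$ be optimal, and set
$$\operatorname{gap}(\pi)=V^{\pi^\star}_{P^\star,r}-V^\pi_{P^\star,r},\qquad \Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a).$$
The probabilities that $\pi$ visits $s$ and $(s,a)$ at step $h$ under $P^\star$ are $d_h^\pi(s)$ and $d_h^\pi(s,a)$. We abbreviate $d^\star_h=d_h^{\pi^\star}$.

We use two standard telescoping identities. The first is
$$\operatorname{gap}(\pi)=\sum_h\mathbb E_{P^\star,\pi}[\Delta_h(s_h,a_h)].\tag{1}$$
The second is $V^\pi_{P,u}-V^\pi_{Q,u}=\sum_h\mathbb E_{P,\pi}[(P_h-Q_h)W_{h+1}(s_h,a_h)]$, where $W$ is the value function of $\pi$ under $(Q,u)$. For $u\ge0$ with $\sum_h\sup u_h\le B$, it gives the simulation lemma [Kearns and Singh, 2002]:
$$|V^\pi_{P,u}-V^\pi_{Q,u}|\le B\,V^\pi_{P,f},\qquad f_h(x)=\|P_h(\cdot|x)-Q_h(\cdot|x)\|_{\rm TV}.\tag{2}$$

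### 3.1 STRUCTURAL ASSUMPTIONS

**Assumption 3.1** (Realizability). The learner knows finite classes $\Phi=\prod_h\Phi_h$ and $\Psi=\prod_h\Psi_h$ of $\mathbb R^d$-valued maps. Each $(\phi,\mu)\in\Phi\times\Psi$ defines a transition model $P_h(s'|x)=\langle\phi_h(x),\mu_h(s')\rangle$, with $\|\phi_h(x)\|_2\le1$ and $\|\int\mu_h g\|_2\le\sqrt d\,\|g\|_\infty$ for bounded $g$. One of these models is $P^\star$.

### 3.2 GOOD REPRESENTATIONS AND INSTANCE-DEPENDENT PROPERTIES

**Assumption 3.2** (Unique optimal policy). The optimal deterministic policy $\pi^\star$ is unique.

**Assumption 3.3** (Minimal gap). The gaps $\Delta_h(s,a)$ have a smallest positive value $\Delta=\Delta_{\min}$.

**Assumption 3.4** (Minimal optimal occupancy). The probability mass functions $d_h^\star$ have a smallest positive value $p=d^\star_{\min}$.

We put $\varepsilon=\Delta p$. A feature map is *good* (non-redundant and UniSOFT) if
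$$\lambda^\star(\phi):=\min_h\lambda_{\min}\big(\mathbb E_{d_h^\star}[\phi_h\phi_h^\top]\big)>0.$$

**Assumption 3.5** (One good representation). $P^\star$ has a factorization $\langle\phi,\mu\rangle$ with $\phi$ good.

Assumptions 3.1–3.4 are those of ST. In place of Assumption 3.5 they require *expressiveness* at a level $\alpha\in(0,1]$. Call a model $P$ *$\alpha$-approximate* if $\mathbb E_{x\sim d^\star_h}\|P_h(\cdot|x)-P_h^\star(\cdot|x)\|_{\rm TV}\le\alpha$ for all $h$. Expressiveness asks that every such model in the class have a good representation in the class. Since $P^\star$ is $\alpha$-approximate, this implies Assumption 3.5.

## 4 INSTANCE-DEPENDENT REGRET BOUND

This section recalls the algorithm and states the result. All proofs are in the supplementary material.

### 4.1 ALGORITHM

Let $\xi_0=1$, and for $t\ge1$ let
$$\xi_t=t^{-1/4},\qquad L_t=\log\frac{4tH|\Phi||\Psi|}{\delta},\qquad \eta_t=\sqrt{\frac{2KL_t}{t\xi_t}}.$$

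**Algorithm 1** (UniSREP-UCB+ of ST). Start with empty datasets and the uniform policy $\pi_0$. In episode $t=1,2,\dots$:

1. **Exploration.** For each $h\in[H+1]$, draw a trajectory that follows $\pi_{t-1}$, except possibly at steps $h-1$ and $h$. There the action is uniform if a coin shows heads, which has probability $\xi_{t-1}$. Add $(s_{h-1},a_{h-1})$ to $\mathcal D_{h-1}$ if $h>1$, and $(s_h,a_h,s_{h+1})$ to $\mathcal D'_h$ if $h\le H$.
2. **Representation learning.** Let $\hat P_{t,h}=\langle\hat\phi_{t,h},\hat\mu_{t,h}\rangle$ maximize the likelihood of $\mathcal D_h'$ over $\Phi_h\times\Psi_h$. Among the maximizers, choose one that maximizes the smallest eigenvalue of
$$\hat\Sigma_{t,h}=\lambda_tI+\sum_{x\in\mathcal D_h}\hat\phi_{t,h}(x)\hat\phi_{t,h}(x)^\top.$$
3. **Planning.** Set $b_{t,h}(x)=\min\{1,\hat\alpha_t\|\hat\phi_{t,h}(x)\|_{\hat\Sigma_{t,h}^{-1}}\}$. Let $\pi_t$ be a deterministic maximizer of $V^\pi_{\hat P_t,r+b_t}$.
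4. **Termination.** Set $c_t=10H^2(\max_\pi V^\pi_{\hat P_t,b_t}+\eta_t)$. If $c_t<\varepsilon$, return $\pi_t$ and play it from then on.

Trajectory $H+1$ fills $\mathcal D_H$. It is absent from the printed loop of ST but is used in their Lemma B.2.

**Coins** The appendix of ST treats the two coins of a trajectory as *independent*. Their pseudocode uses one *shared* coin per episode. We set $\kappa=K$ in the first case and $\kappa=K^2$ in the second.

**Parameters** The theorem of ST leaves the inputs $\lambda_t$ and $\hat\alpha_t$ unspecified. For an absolute constant $c_1>0$, we take
$$\lambda_t=c_1d\log(4tH|\Phi|/\delta),\qquad\hat\alpha_t=5\sqrt{8\kappa L_t/\xi_t+\lambda_td}.\tag{3}$$
For $\kappa=K$ these are the values in their appendix.

**Regret** The regret of a trajectory is the optimal value minus its expected return given the coins and the earlier episodes. Let $\tilde{\mathcal R}(T)$ be the sum over the first $T$ trajectories.

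### 4.2 ANALYSIS

Let $\mathcal S_h=\{s:d_h^\star(s)>0\}$ and $\mathcal X_h=\mathcal S_h\times\mathcal A$. Then $|\mathcal S_h|\le1/p$ and $|\mathcal X_h|\le K/p$.

**Lemma 4.1** (Few reachable states). *Under Assumptions 3.2–3.5:*

1. *Whatever actions are taken, $s_h\in\mathcal S_h$ almost surely for all $h\in[H]$.*
2. *A deterministic policy either agrees with $\pi^\star$ on every $\mathcal S_h$, and is then optimal, or has gap at least $\varepsilon$.*
3. *$\Delta\le1/H$.*

Let $C$ be a sufficiently large absolute constant, and put $\Lambda_t=L_t+\log(K/p)$. Define $\tau$ as the smallest positive integer with
$$\tau^{1/4}\ge\max\Big\{d^2,\ \frac{CH^3K}{\varepsilon}\sqrt{\Lambda_\tau/p}\Big\}.\tag{4}$$
By part 3 of the lemma,
$$\tau=\tilde O\Big(d^8+\frac{H^{12}K^4}{\Delta^4p^6}\Big)\le\tilde O\Big(d^8+\frac{H^8K^4}{\Delta^8p^6}\Big).\tag{5}$$

**Theorem 4.1** (Constant regret). *Let $\delta\in(0,1)$, let Assumptions 3.1–3.5 hold, and let $\Delta$ and $p$ be known. Run Algorithm 1 with either*

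*(a) independent coins and the inputs (3), or*

*(b) a shared coin and the inputs (3), except that $\hat\alpha_\tau=0$.*

*With probability at least $1-\delta$, the algorithm returns an optimal policy within $\tau$ episodes, and $\tilde{\mathcal R}(T)\le T\wedge\tau$ for all $T$.*

Theorem 4.3 of ST asserts the bound $T\wedge\tau^\star$ with probability $1-2\delta$, where
$$\tau^\star=\tilde O\Big(\frac{H^8d^8K^4}{(\alpha\lambda^\star_{\max})^4(\Delta p)^8}\Big).$$
Here $\lambda^\star_{\max}$ is a value of $\lambda^\star$ on $\Phi$, so $\alpha\lambda^\star_{\max}\le1$. Their bound therefore follows from (5). Our $\tau$ bounds both the number of episodes and the regret summed over all trajectories.

### 4.3 TECHNICAL CHALLENGES

The learned features change between episodes, which is why earlier analyses pass to a potential built from the true features. However, a pair sampled $n$ times has bonus at most $\hat\alpha_t/\sqrt n$ under *any* features. Lemma 4.1 makes this crude bound sufficient. Summed over episodes, it shows that half of the policies before episode $\tau$ are optimal. These policies visit all reachable states, so forced exploration samples every reachable pair often. The same bound then triggers termination.

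## 5 MORE ON THE SHARED COIN

With a shared coin, an exploratory action recorded in $\mathcal D'_h$ always follows a uniform action. The state where it is needed may then be reached $K$ times less often. Zhao et al. [2023] also share the coin, but they fit the model to both datasets. In Algorithm 1 the extra factor cannot be ignored.

**Proposition 5.1.** *Fix $\delta$, and run Algorithm 1 with a shared coin but with $\kappa=K$ in (3). There are instances with $H=3$, $d=2$, $\Delta=1/16$ and $p=1/8$ that satisfy all assumptions of ST and have the following property. For an admissible resolution of ties, the algorithm returns a sub-optimal policy with probability tending to one as $K\to\infty$.*

Theorem 4.1 never uses the eigenvalue criterion in step 2. Under expressiveness, that criterion can replace the choice $\hat\alpha_\tau=0$. For each $\alpha$-approximate model in the class, take the largest $\lambda^\star(\phi)$ among its representations in the class. Let $\underline\lambda>0$ be the minimum of these numbers, which may be smaller than $\lambda^\star_{\max}$.

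**Proposition 5.2.** *Assume in addition expressiveness at level $\alpha$. With a shared coin and the unmodified inputs (3), the conclusion of Theorem 4.1 holds once $\varepsilon$ is replaced by $\varepsilon\alpha\sqrt{\underline\lambda}$ in (4).*

Neither proposition is needed for Theorem 4.1.

## 6 DISCUSSION

### 6.1 COMPARISON WITH THE LITERATURE

Table 1 lists what replaces each part of the original proof.

*Table 1: Ingredients of the two proofs.*

| Task | ST | This work |
|---|---|---|
| Concentration | Likelihood bound, covariance concentration, matrix Azuma | Ville's inequality |
| Sub-linear regret | Two one-step-back inequalities, elliptical potential | One such inequality, a scalar sum |
| Optimal play is frequent | Occupancy theorem of Huang et al. [2022] | Each sub-optimal policy costs $\varepsilon$ |
| The bonus vanishes | Eigenvalue bounds, two selection lemmas | The same visit count |
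| Stopping is correct | Local optimism, local simulation, induction over steps | $\operatorname{gap}(\pi_t)\le c_t<\varepsilon$ |

By Lemma 4.1, one could also get constant regret by committing to a deterministic $\varepsilon/2$-optimal policy found by a PAC method. That would say nothing about UniSREP-UCB+, and it would leave the work to the PAC theorem.

### 6.2 LIMITATIONS

**Scope** We do not reprove the expected regret bounds for the algorithm without termination (ST, Theorems 4.1 and 4.2). They contain terms free of $p$, which counting states does not provide.

**Rates** Our bound improves the stated $\tau^\star$. We do not claim that it improves the finer expression in Lemma D.3 of ST in every regime.

## 7 CONCLUSION & FUTURE WORK

The hypotheses of the constant regret theorem make the reachable part of the MDP finite, and the theorem then follows from optimism and counting. It would be interesting to find an equally short argument when the optimal occupancy has no smallest atom.

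---

# Supplementary Material

Section A proves Lemma 4.1 and sets up the good event. Section B shows that the bonus controls the gap, Section C counts visits, and Section D proves Theorem 4.1. Section E proves the two propositions of Section 5.

For the analysis, we let the algorithm continue through episode $\tau$ even if the termination test succeeds earlier. Write $\mathbb E_i$ for expectation given the first $i-1$ episodes. Under this conditioning, let $\nu_{i,h}$ and $\nu'_{i,h}$ be the laws of the state-action pairs that episode $i$ adds to $\mathcal D_h$ and $\mathcal D_h'$. Under either coin rule,
$$\nu_{i+1,h}(s,a)=(1-\xi_i)\,d_h^{\pi_i}(s,a)+\frac{\xi_i}K\,d_h^{\pi_i}(s).\tag{6}$$
Define the expected counts $N_{t,h}=\sum_{i\le t}\nu_{i,h}$ and $N'_{t,h}=\sum_{i\le t}\nu'_{i,h}$. Let $n_{t,h}(x)$ be the number of copies of $x$ in $\mathcal D_h$ after episode $t$. For any of these measures, write $N[u]=\sum_xN(x)u(x)$.

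We also use three functions with values in $[0,1]$, the last for $h<H$:
$$f_{t,h}(x)=\|\hat P_{t,h}(\cdot|x)-P_h^\star(\cdot|x)\|_{\rm TV},\qquad g_{t,h}(s)=\max_af_{t,h}(s,a),\qquad F_{t,h}=\hat P_{t,h}\,g_{t,h+1}.$$

## A REACHABLE STATES AND THE GOOD EVENT

*Proof of Lemma 4.1.* (1) The claim holds for $h=1$, since all policies start from $d_1$. Take a good factorization of $P^\star$, and let $m=\int_{\mathcal S\setminus\mathcal S_{h+1}}\mu_h$ for $h<H$. Then $\langle\phi_h(x),m\rangle$ is the probability of moving from $x$ to a state outside $\mathcal S_{h+1}$. It vanishes whenever $d_h^\star(x)>0$. The features of these pairs span $\mathbb R^d$, so $m=0$, and the probability vanishes for every $x$.

(2) By uniqueness, $\Delta_h(s,a)\ge\Delta$ if $s\in\mathcal S_h$ and $a\ne\pi^\star_h(s)$. Let $h$ be the first step at which $\pi$ differs from $\pi^\star$ at some $s\in\mathcal S_h$. Then $d_h^\pi(s)=d_h^\star(s)\ge p$, and (1) gives $\operatorname{gap}(\pi)\ge p\Delta$.

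(3) A positive gap exists, so $K\ge2$ and some policy differs from $\pi^\star$ everywhere. By part 1 and identity (1), its gap is at least $H\Delta$. No gap exceeds one. ∎

**Lemma A.1** (Sampling). *For all $i,h,s,a$,*
$$\nu_{i,h}(s,a)\le K\nu'_{i,h}(s,a),\qquad \nu'_{i,h}(s)\le\frac{\kappa}{\xi_{i-1}}\,\nu'_{i,h}(s,a).$$

*Proof.* Drop the indices, with $\xi=\xi_{i-1}$ and $\pi=\pi_{i-1}$. Let $q=d_h^\pi(s)$. Let $u$ be the probability of $s_h=s$ when $a_{h-1}$ is uniform instead, with $u=q$ if $h=1$. Then $q\le Ku$, so $\nu'(s)=(1-\xi)q+\xi u$ lies in $[q/K,Ku]$. Moreover,
$$\nu'(s,a)=\begin{cases}\nu'(s)\big((1-\xi)\pi(a|s)+\xi/K\big)&\text{for independent coins,}\\ (1-\xi)\,q\,\pi(a|s)+\xi u/K&\text{for a shared coin.}\end{cases}$$
Comparison with (6) gives the first inequality. Keeping only the term with $\xi/K$ gives the second. ∎

Let $\ell=\log(4HK/(p\delta))$. Let $Y_i$ be the fraction of trajectories of episode $i$ in which a coin shows heads.

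**Lemma A.2** (Good event). *With probability at least $1-\delta$, for all $t$ and $h$,*
$$\begin{aligned}
&\text{(E1)}\quad N'_{t,h}[f_{t,h}^2]\le2L_t,\\
&\text{(E2)}\quad n_{t,h}[F_{t,h}^2]\le2N_{t,h}[F_{t,h}^2]+L_t\quad\text{if }h<H,\\
&\text{(E3)}\quad N_{t,h}(x)\le2n_{t,h}(x)+2\ell\quad\text{for all }x\in\mathcal X_h,\\
&\text{(E4)}\quad \textstyle\sum_{i\le t}Y_i\le4\sum_{i<t}\xi_i+L_t.
\end{aligned}$$

*Proof.* Ville's inequality [Ville, 1939] states that a non-negative supermartingale started at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$. Let $Z_i\ge0$ be adapted, with $\mathbb E_iZ_i\le1+y_i$ for predictable $y_i$. Applying the inequality to $\prod_{i\le t}Z_ie^{-y_i}$ gives, with probability at least $1-e^{-u}$,
$$\sum_{i\le t}\log Z_i\le\sum_{i\le t}y_i+u\qquad\text{for all }t.\tag{7}$$

For (E1), fix $h$ and a model $P$ in the class, with total variation error $f$ at step $h$. Let $Z_i=\sqrt{P_h(s'|x)/P_h^\star(s'|x)}$ at the $i$-th triple of $\mathcal D'_h$. For any two distributions, Cauchy–Schwarz gives $\int\sqrt{PQ}\le\sqrt{1-{\rm TV}^2}\le1-{\rm TV}^2/2$. So we may take $y_i=-\nu'_{i,h}[f^2]/2$. Use (7) with $u=L_1$ and a union bound over $h$ and $P$. For the maximum likelihood model the left side of (7) is non-negative, which gives (E1).

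Next let $X_i\in[0,1]$ be adapted. We have $e^{X_i}\le1+2X_i$ and $e^{-X_i}\le1-X_i/2$. By (7), each of
$$\sum_{i\le t}X_i\le2\sum_{i\le t}\mathbb E_iX_i+u,\qquad\sum_{i\le t}\mathbb E_iX_i\le2\sum_{i\le t}X_i+2u$$
holds for all $t$ with probability at least $1-e^{-u}$.

The function $F_{t,h}$ is determined by $h$ and the model $\hat P_t$, so there are at most $H|\Phi||\Psi|$ candidates. The first bound with $u=L_1$, applied to the square of each candidate, gives (E2). It also gives (E4), since $\mathbb E_iY_i\le2\xi_{i-1}$. The second bound with $u=\ell$, applied to the indicators of the at most $HK/p$ pairs $(h,x)$, gives (E3). Each of the four statements fails with probability at most $\delta/4$. ∎

Sections B–D work on this event.

## B THE BONUS CONTROLS THE GAP

**Lemma B.1.** *In every episode in which $\hat\alpha_t$ is given by (3),*
$$\operatorname{gap}(\pi_t)\le2V^{\pi_t}_{\hat P_t,b_t}+2\eta_t\le c_t.$$

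*Proof.* Drop the index $t$, and note that $\xi_{i-1}\ge\xi$ for $i\le t$. We first show that $F_h\le b_h$ everywhere, for $h<H$.

Since $F_h\le P_h^\star g_{h+1}+f_h$, Jensen's inequality gives $F_h^2\le2P_h^\star(g_{h+1}^2)+2f_h^2$. The entries of $\mathcal D_h$ and $\mathcal D'_{h+1}$ come from the same trajectory, so $N_h[P_h^\star(g^2_{h+1})]=N'_{h+1}[g_{h+1}^2]$. Lemma A.1 and (E1) now yield
$$N_h[F_h^2]\le\frac{2\kappa}\xi N'_{h+1}[f_{h+1}^2]+2KN_h'[f_h^2]\le\frac{8\kappa L}\xi.$$
Write $F_h=\langle\hat\phi_h,w\rangle$ with $w=\int\hat\mu_hg_{h+1}$, so that $\|w\|_2^2\le d$. By (E2),
$$\|w\|^2_{\hat\Sigma_h}=n_h[F_h^2]+\lambda\|w\|_2^2\le17\kappa L/\xi+\lambda d\le\hat\alpha^2.$$
Cauchy–Schwarz and $F_h\le1$ give $F_h\le b_h$.

At the first step, $N_1'(s,a)\ge t\xi d_1(s)/K$. Hence (E1) gives $\mathbb E_{d_1}[g_1^2]\le\eta^2$. By (2), every policy therefore satisfies
$$|V^\pi_{\hat P,r}-V^\pi_{P^\star,r}|\le V^\pi_{\hat P,f}\le\mathbb E_{d_1}[g_1]+\sum_{h<H}\mathbb E_{\hat P,\pi}[F_h(s_h,a_h)]\le\eta+V^\pi_{\hat P,b}.$$
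Apply this to $\pi^\star$, use the definition of $\pi_t$, and then apply it to $\pi_t$:
$$V^{\pi^\star}_{P^\star,r}\le V^{\pi^\star}_{\hat P,r+b}+\eta\le V^{\pi_t}_{\hat P,r+b}+\eta\le V^{\pi_t}_{P^\star,r}+2V^{\pi_t}_{\hat P,b}+2\eta.\qquad∎$$

## C SUB-LINEAR PSEUDO-REGRET BY COUNTING

From now on, the constants hidden by $\lesssim$ do not depend on $C$. Put
$$\Lambda=\Lambda_\tau,\qquad\beta=\sqrt{\kappa\Lambda}\,\tau^{1/8},\qquad\theta=K\sqrt{\Lambda/p}\;\tau^{-1/4}.$$
We have $\ell\le\Lambda$, and $L_t\le\Lambda$ for $t\le\tau$. Definition (4) gives
$$\theta\le\frac{\varepsilon}{CH^3},\qquad\tau^{1/4}\ge\max\{C,d^2,H^2,K,\sqrt\Lambda\}.\tag{8}$$

**Lemma C.1** (Counting estimate). *Let $t\le\tau$. Then $N_{t,h}(x)f_{t,h}(x)^2\le2K\Lambda$ for all $x\in\mathcal X_h$, and every policy satisfies*
$$V^\pi_{\hat P_t,b_t}\lesssim\beta\sum_h\sum_{x\in\mathcal X_h}\frac{d_h^\pi(x)}{\sqrt{1+N_{t,h}(x)}}.$$

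*Proof.* The first claim follows from $N\le KN'$ and (E1). Fix $x\in\mathcal X_h$ and drop indices and arguments. Let $v=\hat\Sigma^{-1}\hat\phi$. Since $\hat\Sigma\succeq n\hat\phi\hat\phi^\top$,
$$\|\hat\phi\|^2_{\hat\Sigma^{-1}}=v^\top\hat\Sigma v\ge n\|\hat\phi\|^4_{\hat\Sigma^{-1}}.$$
Thus $nb^2\le\hat\alpha^2$. Using $b,f\le1$, (E3) and (8), we get
$$(1+N)b^2\le1+2\hat\alpha^2+2\ell\lesssim\beta^2,\qquad(1+N)H^2f^2\le H^2(1+2K\Lambda)\lesssim\beta^2.$$
Finally, (2) with $B=H$ gives $V^\pi_{\hat P_t,b_t}\le V^\pi_{P^\star,\,b_t+Hf_t}$. By Lemma 4.1, only pairs in $\mathcal X_h$ contribute to the right side. ∎

**Lemma C.2** (Pseudo-regret). *We have $G:=\sum_{t=0}^{\tau-1}\operatorname{gap}(\pi_t)\lesssim H\theta\tau$.*

*Proof.* For $t\ge16$ we have $\xi_t\le1/2$, so (6) gives $d_h^{\pi_t}\le2(N_{t+1,h}-N_{t,h})$. Also $1+N_{t,h}\ge N_{t+1,h}$. Therefore
$$\frac{d_h^{\pi_t}(x)}{\sqrt{1+N_{t,h}(x)}}\le4\Big(\sqrt{N_{t+1,h}(x)}-\sqrt{N_{t,h}(x)}\Big).$$
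This telescopes in $t$. Since $N_{\tau,h}$ has total mass $\tau$, Cauchy–Schwarz gives $\sum_{x\in\mathcal X_h}\sqrt{N_{\tau,h}(x)}\le\sqrt{K\tau/p}$. Lemmas B.1 and C.1, together with $\eta_t\lesssim\beta/\sqrt t$, yield
$$G\lesssim16+\beta\sqrt\tau+H\beta\sqrt{K\tau/p}\lesssim H\theta\tau.$$
The last step uses $\beta\le\sqrt{K\Lambda}\,\tau^{1/4}$, which holds because $\kappa\le K^2\le K\tau^{1/4}$. ∎

## D CONSTANT REGRET

*Proof of Theorem 4.1.* If the test succeeds in an episode where $\hat\alpha_t$ is given by (3), then $\operatorname{gap}(\pi_t)\le c_t<\varepsilon$ by Lemma B.1. So $\pi_t$ is optimal by Lemma 4.1. It remains to treat episode $\tau$ and to sum the regret.

**Every reachable pair is sampled often.** By Lemma C.2 and (8), $G\le\varepsilon\tau/4$ for large $C$. Each sub-optimal policy costs at least $\varepsilon$. Hence at least $\tau-1-\tau/4\ge\tau/2$ of the policies $\pi_1,\dots,\pi_{\tau-1}$ agree with $\pi^\star$ on every $\mathcal S_h$. By (6), each of them adds at least $\xi_\tau p/K$ to every expected count on $\mathcal X_h$. With the first claim of Lemma C.1, this gives
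$$N_{\tau,h}(x)\ge\frac{p\,\tau^{3/4}}{2K}\quad\text{and}\quad f_{\tau,h}(x)\lesssim\theta\qquad\text{for all }x\in\mathcal X_h.\tag{9}$$
Also $\eta_\tau\lesssim\theta$, by definition.

**Termination in case (a).** Here $\beta=\sqrt{K\Lambda}\,\tau^{1/8}$. By Lemma C.1 and (9), every policy satisfies
$$V^\pi_{\hat P_\tau,b_\tau}\lesssim H\beta\sqrt{K/p}\;\tau^{-3/8}=H\theta.$$
Thus $c_\tau\lesssim H^3\theta\le\varepsilon/C$, and the test succeeds for large $C$.

**Termination in case (b).** Here $b_\tau=0$, so $c_\tau=10H^2\eta_\tau\lesssim\varepsilon/C$ and the test succeeds. The policy $\pi_\tau$ maximizes $V^\pi_{\hat P_\tau,r}$. By (2) and (9),
$$\operatorname{gap}(\pi_\tau)\le2\max_\pi V^\pi_{P^\star,f_\tau}\lesssim H\theta\le\varepsilon/C.$$
So $\pi_\tau$ is optimal for large $C$.

**Regret.** A trajectory of episode $t$ has regret $\operatorname{gap}(\pi_{t-1})$ if no coin shows heads, and at most one otherwise. No regret is incurred after termination. By (E4), Lemma C.2 and (8), the total regret is at most
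$$(H+1)\Big(G+\sum_{t\le\tau}Y_t\Big)\lesssim H\big(H\theta\tau+\tau^{3/4}+\Lambda\big)\lesssim H^2\theta\tau\le\tau/C.$$
This is at most $\tau$ for large $C$. The bound $\tilde{\mathcal R}(T)\le T$ is immediate. ∎

## E THE SHARED COIN

*Proof of Proposition 5.1.* **The instance.** Let $\mathcal S=\{0,1\}$, $\mathcal A=[K]$ and $d_1(1)=1/4$. Let $\Psi$ contain only $\mu_h(s')=e_{s'}$, where $e_0,e_1$ is the standard basis. Features are then transition vectors. The transitions are as follows:

- At step 1, action 1 keeps the state and every other action leads to state 0.
- At step 2, the state flips, except that from $x^\circ=(s,a)=(1,2)$ the next state is uniform.
- At step 3, the state is kept.

The class has one other model $Q$, which also flips at $x^\circ$. The rewards are
$$16r_1=8\cdot\mathbf 1\{a=1\},\qquad16r_2=\mathbf 1\{a=1\},\qquad16r_3=4s+\mathbf 1\{a=1\}.$$
Backward induction shows that the unique optimal policy plays action 2 in state 1 at step 2, and action 1 elsewhere. It also gives $\Delta=1/16$ and $p=1/8$. In both models the two optimal features are linearly independent at each step, so expressiveness holds at every level. Let the planner use backward induction, and let $Q$ be preferred when both criteria in step 2 of Algorithm 1 tie.

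**An auxiliary run.** Consider $K^2$ episodes in which the learner always uses $Q$ and never stops. At steps 2 and 3 its features do not depend on the action, so every $\pi_t$ with $t\ge1$ plays action 1 there. The following events have probability tending to one.

1. The pair $x^\circ$ never enters $\mathcal D_2'$. Entering requires heads and two specified uniform actions, and $\sum_{t<K^2}\xi_t/K^2=O(K^{-1/2})$.
2. The pair $x^\circ$ does not enter $\mathcal D_2$ in the first $\sqrt K$ episodes. Each episode adds it with probability at most $1/K$.
3. For all $t\ge\sqrt K$ and all $h$, at least half of the first $t$ trajectories feeding $\mathcal D_h$ start in state 0. This follows from Hoeffding's inequality and a union bound.
4. For each $h$, at least $K^2/10$ of the trajectories feeding $\mathcal D_h$ after episode $\lceil K^2/2\rceil$ start in state 1 and have tails. These are independent trials with expected total $(1/8-o(1))K^2$.

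Under $Q$ the matrices $\hat\Sigma_{t,h}$ are diagonal. Every trajectory from state 0 has features $e_0,e_1,e_1$. By event 3, their bonuses are $O(K^{-1/4}\sqrt{\log K})=o(1)$ for $K^2/2\le t\le K^2$. At step 1, action 1 then has optimistic value at least $10/16$, and the other actions at most $6/16+o(1)$. So these $\pi_t$ always play action 1. The trajectories in event 4 thus supply the complementary features $e_1,e_0,e_0$. At $t=K^2$ all bonuses and $\eta_t$ are $o(1)$, so $c_t<\varepsilon$.

**The actual run.** On these events the actual run agrees with the auxiliary run until it stops. Indeed, the likelihoods tie by event 1. While $x^\circ\notin\mathcal D_2$, the eigenvalues tie too. Afterwards, events 2 and 3 show that the number $k$ of entries of $\mathcal D_2$ with state 1 is at most $t/2$. The unregularized covariance matrix of $Q$ is $\operatorname{diag}(k,t-k)$, with smallest eigenvalue $k$. That of $P^\star$ has first diagonal entry below $k$. So $Q$ is always selected, and the algorithm returns a policy that plays action 1 at step 2. This policy is sub-optimal. ∎

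*Proof of Proposition 5.2.* Now $\theta\le\varepsilon\alpha\sqrt{\underline\lambda}/(CH^3)$, and only the termination step of Section D changes. By (9), $\hat P_\tau$ is $\alpha$-approximate for large $C$. It therefore has a representation in the class with $\lambda^\star\ge\underline\lambda$, and this representation also maximizes the likelihood.

At least $\tau/2-16$ optimal policies $\pi_t$ have $16\le t<\tau$. By (6), $N_{\tau,h}\ge\tau d_h^\star/5$ for large $C$. Since $\tau p\ge20\ell$, (E3) gives $n_{\tau,h}\ge\tau d_h^\star/20$. The eigenvalue criterion then ensures $\lambda_{\min}(\hat\Sigma_{\tau,h})\ge\underline\lambda\tau/20$. Hence
$$b_{\tau,h}\lesssim\frac{\beta}{\sqrt{\underline\lambda\tau}}\le\frac{\theta}{\sqrt{\underline\lambda}}$$
everywhere. So $c_\tau\lesssim H^3\theta/\sqrt{\underline\lambda}\le\varepsilon/C$, and the test succeeds for large $C$. ∎
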